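# Dynamic resource allocation with alternative resources: The facets and their exact order of growth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer optimization; Resource allocation; Scheduling; Polyhedral combinatorics

## Abstract

This paper determines the facial structure of the polytope of one request with alternative routes in the time-indexed framework of Bertsimas, Gupta, and Lulli. Without maximum time lags, we show that (a) a generalization of their island constraints completes the linear description; (b) the island constraints themselves define facets at all times interior to the windows, whatever the topology of the island; and (c) for a fixed network and a growing horizon $T$, the polytope has $\Theta(T^{\nu})$ facets, where $\nu$ is the largest size of a uniquely restricted matching in an island. We also treat the case in which every resource has a minimum duration and a maximum duration at least two periods longer. There the number of facets is either $\Theta(T^{\max\{1,2\nu-2\}})$ or $2^{\Theta(T)}$, and two configurations on at most six vertices decide which. The nontrivial facets survive capacity and reversal constraints when requests are optional and every schedule is feasible on its own.

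## 1. Introduction

Many allocation problems require a request to choose both a sequence of resources and the times at which it uses them. A flight chooses sectors, for example, and a maintenance program chooses teams. Bertsimas, Gupta, and Lulli (2014), henceforth BGL, model both choices with one family of binary variables, which record whether a request has started to use a resource *by* a given time. Alternative routes then require no additional variables.

The strength of this model depends on the inequalities that describe the alternatives. BGL introduce *island constraints* for this purpose. Their Theorem 3 assigns to these constraints faces of codimension $\zeta$, a covering number of the island, and so gives facets only when $\zeta=1$. Two questions remain:

(a) What are all the facets of the polytope of a request, and when are the island constraints enough?

(b) How many inequalities does an exact description in these variables need as the horizon grows?

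We answer them for requests whose alternatives are the origin–destination paths of an acyclic digraph.

1. **Strength of the island constraints.** Without maximum lags, *staircase inequalities* complete the description of the polytope. The island constraints are special staircases, and they define facets at interior times for every value of $\zeta$ (Theorem 1).

2. **Minimum lags.** For a fixed network without maximum lags, there are $\Theta(T^\nu)$ facets (Theorem 2). If lags depend only on the resource being left, the island constraints suffice for long horizons exactly when every island is complete bipartite (Corollary 1).

3. **Maximum lags.** Suppose that each resource has a minimum and a maximum duration, differing by at least two. The number of facets is $2^{\Theta(T)}$ if an island contains one of two small obstructions, and $\Theta(T^{\max\{1,2\nu-2\}})$ otherwise (Theorem 3).

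4. **Several requests.** The nontrivial facets remain facets under capacity and reversal constraints, provided that requests may be rejected and each schedule alone respects the capacities (Theorem 4).

### 1.1. Literature review

We group the closest work by subject.

- **Time-indexed models.** The "by" variables were used in air traffic flow management by Bertsimas and Stock Patterson (1998). Without alternatives, the temporal constraints define an integral polytope; see Theorem 1 of BGL and the account of Möhring, Schulz, Stork, and Uetz (2001). Bertsimas, Lulli, and Odoni (2011) added rerouting and the fork and joint inequalities, which the island constraints generalize. Another approach attaches variables to arcs, as in Agustín, Alonso-Ayuso, Escudero, and Pizarro (2012). Arc flows in the time-expanded network give an exact extended formulation of size polynomial in $T$. Our lower bounds concern the original variables.

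- **Node flows.** Projecting flows onto node variables by Hall-type inequalities goes back to Balas and Pulleyblank (1983). Ball, Chen, and Zhao (2003) described the node flows of acyclic networks. Martens, McCormick, and Queyranne (2010) treated their dimension, facets and separation. The related connectivity criterion for edge cones of bipartite graphs appears in Ohsugi and Hibi (1998) and Valencia and Villarreal (2005). Proposition 1 below is this theory applied to a time-expanded network, and we do not claim it as new. We derive Theorem 1 from it. The general criterion tests one inequality at a time. To our knowledge, the classifications in Theorems 2 and 3 have no counterpart in that literature.

- **The exponent.** Uniquely restricted matchings were introduced by Golumbic, Hirst, and Lewenstein (2001). The conjugacy used in Definition 2.2 is the duality of tropical convexity (Develin & Sturmfels, 2004). Theorem 2 is akin to the relation between tropical dimension and unique optimal matchings in Develin, Santos, and Sturmfels (2005).

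### 1.2. Structure of the paper

Section 2 sets up the model and the inequalities. Section 3 works out three examples. Section 4 states the polyhedral results, and Section 5 concludes. All proofs are in Appendix A.

### 1.3. Notation and preliminaries

Times are integers, and $[a,b]=\{a,\dots,b\}$. We write $N(S)$ for the set of neighbors of a vertex set $S$, and $y(S)=\sum_{p\in S}y_p$. Two vertices are *twins* if they have the same neighbors. In asymptotic statements the network and its lags are fixed, and the implied constants may depend on them.

## 2. The modeling framework

### 2.1. Data

A request is given by an acyclic digraph $G=(V,A)$ whose vertices stand for resources. It has an origin $o$ and a final vertex $z\ne o$, and every vertex lies on an $o$–$z$ path. Each arc $uv$ has an integer minimum lag $l_{uv}\ge0$ and a maximum lag $m_{uv}\ge l_{uv}$, which is an integer or $\infty$. Each vertex $v$ has a finite nonempty window $T_v$, with first element $a_v$ and last element $b_v$.

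A *schedule* is an $o$–$z$ path together with times $t_v\in T_v$ on its vertices, such that $l_{uv}\le t_v-t_u\le m_{uv}$ on its arcs. We assume that every pair $(v,t)$ with $t\in T_v$ is used by some schedule, since all other pairs can be deleted.

The instance with *horizon $T$* requires only that all times lie in $[0,T]$. Its windows are $T_v=[e_v,T-f_v]$, where $e_v$ and $f_v$ are the shortest-path distances from $o$ to $v$ and from $v$ to $z$ under the lengths $l$.

### 2.2. The decision variables

Let $w_{v,t}=1$ if the request has started to use $v$ by time $t$, and $w_{v,t}=0$ otherwise. Equivalently,

$$w_{v,t}=\sum_{s\in T_v,\ s\le t}y_{v,s},$$

where $y_{v,s}$ indicates a start at time $s$. This formula defines $w_{v,t}$ for all integers $t$ and for $t=\infty$. The request is accepted when $w_{o,\infty}=1$.

Let $Q$ be the convex hull of the schedules and of the zero vector, which represents rejection. It satisfies

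$$w_{v,t-1}\le w_{v,t}\quad(v\in V,\ t\in T_v),\qquad w_{o,\infty}\le1. \tag{1}$$

A facet is *trivial* if an inequality in (1) defines it. For horizon $T$ there are $O(T)$ trivial facets.

The polytope $Q$ is a pyramid with apex $0$. Its base $w_{o,\infty}=1$ is the polytope of a mandatory request. Our results on $Q$ therefore apply to a single mandatory request as well.

### 2.3. Valid inequalities

**Definition 2.1.** Form a bipartite graph with a *tail* copy of each $u\ne z$, a *head* copy of each $v\ne o$, and an edge for each arc $uv$. Its connected components are the *islands*.

For a layered digraph these are the minimal islands of BGL. In that case, and without maximum lags, the binary solutions of their time-connectivity and routing constraints are exactly the schedules and the zero vector.

An island with tail set $U$ and head set $W$ gives the equation

$$\sum_{v\in W}w_{v,\infty}=\sum_{u\in U}w_{u,\infty}. \tag{2}$$

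If $l_{uv}=l_u$ depends only on $u$, it also gives the *island constraints*

$$\sum_{v\in W}w_{v,t}\le\sum_{u\in U}w_{u,t-l_u}. \tag{3}$$

We now allow each resource its own time threshold.

**Definition 2.2.** Vectors $\sigma\in\mathbb Z^U$ and $\tau\in\mathbb Z^W$ are *conjugate* if

$$\sigma_u=\max_{v:\,uv\in A}(\tau_v-l_{uv}),\qquad \tau_v=\min_{u:\,uv\in A}(\sigma_u+l_{uv})$$

for all $u\in U$ and $v\in W$. Their *staircase inequality* is

$$\sum_{v\in W}w_{v,\tau_v}\le\sum_{u\in U}w_{u,\sigma_u}. \tag{4}$$

The pair is *interior* if every arc $uv$ of the island satisfies

$$\sigma_u,\sigma_u+1\in T_u,\qquad \tau_v,\tau_v+1\in T_v,\qquad a_u+l_{uv}\le\tau_v,\qquad \sigma_u+1+l_{uv}\le b_v.$$

**Example 2.1.** The first network in Example 2.1 of BGL has routes 1–2–6–7, 1–3–5–7, 1–3–6–7 and 1–4–5–7. Take unit minimum lags, no maximum lags, and $T=4$. Consider the point with

$$y_{1,0}=y_{7,4}=1,\qquad y_{3,1}=y_{4,2}=y_{5,2}=y_{6,3}=\tfrac12,$$

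and all other entries zero. It satisfies the routing, antichain and island constraints (2a)–(3b) of BGL. It violates the staircase inequality

$$w_{5,2}+w_{6,3}\le w_{2,2}+w_{3,2}+w_{4,1},$$

whose two sides are $1$ and $\tfrac12$.

### 2.4. Parameters of an island

**Definition 2.3.** For an island $H$, let $\nu(H)$ be the largest length of a sequence of edges $u_1v_1,\dots,u_kv_k$ such that the tail $u_i$ is not adjacent to the head $v_j$ whenever $i<j$. Let $\nu$ be the maximum of $\nu(H)$ over all islands.

Equivalently, $\nu(H)$ is the largest size of a *uniquely restricted matching*, that is, a matching that is the only perfect matching on its vertex set (Golumbic et al., 2001). We use only Definition 2.3.

We have $\nu(H)=1$ exactly when $H$ is complete bipartite. Indeed, any other connected bipartite graph contains an induced path on four vertices.

**Definition 2.4.** Suppose that $l_{uv}=l_u$ and $m_{uv}=l_u+d_u$. We call $d_u$ the *slack* of $u$. An *obstruction* in an island is either of the following paths, which need not be induced.

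- **Type I:** a path $x_1x_2x_3x_4x_5x_6$ such that $x_1x_4$ and $x_3x_6$ are not edges.
- **Type II:** a path $u'\,v\,u\,q\,p$, with tails $u',u,p$, such that $pv$ is not an edge and $d_{u'}\ge d_u+2$.

## 3. Example applications

We compute these parameters for three networks. Table 1 lists the facet counts that follow from Section 4.

- **Sequential maintenance.** Activities are performed in a fixed order, and the team for each is chosen independently. Every island is complete bipartite. Hence $\nu=1$ and there is no obstruction.

- **The network of Example 2.1.** The only island that is not complete is the path 2–6–3–5–4, so $\nu=2$. It has an obstruction exactly when $\max\{d_2,d_4\}\ge d_3+2$.

- **An air traffic corridor.** Sectors form at least two columns of $r\ge3$ lanes, and a flight moves at most one lane sideways between columns. The origin precedes the whole first column, and the destination follows the whole last column. Between two columns, $u_i$ is adjacent to $v_j$ when $|i-j|\le1$. The edges $u_iv_{i+1}$ give $\nu\ge r-1$. A sequence of length $r$ would need a tail of degree one, so $\nu=r-1$. The path $u_1v_2u_3v_3u_2v_1$ is an obstruction of Type I.

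**Table 1.** Number of facets of $Q$ for horizon $T$.

| Network | No maximum lags | Finite slacks $d_u\ge2$ |
|---|---|---|
| Sequential maintenance | $\Theta(T)$ | $\Theta(T)$ |
| Example 2.1 | $\Theta(T^2)$ | $\Theta(T^2)$ if $\max\{d_2,d_4\}\le d_3+1$; otherwise $2^{\Theta(T)}$ |
| Corridor with $r\ge3$ lanes | $\Theta(T^{r-1})$ | $2^{\Theta(T)}$ |

## 4. The polyhedral structure

### 4.1. A facet criterion

Let $\Gamma$ be the bipartite graph with tails $(u,s)$ for $u\ne z$, $s\in T_u$, and separate heads $(v,t)$ for $v\ne o$, $t\in T_v$. Join $(u,s)$ to $(v,t)$ when $uv\in A$ and $l_{uv}\le t-s\le m_{uv}$. By our assumption on the windows, $\Gamma$ has no isolated vertex. Let $\Gamma(H)$ be its part over the island $H$.

A *split* of a connected bipartite graph is a partition $(X,Y)$ of its vertices such that:

- each of $X$ and $Y$ induces a connected subgraph with at least one edge;
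- no head in $X$ is adjacent to a tail in $Y$.

If $S$ is the set of heads in $X$, then $X=S\cup N(S)$. Thus $S$ determines the split.

**Proposition 1** (cf. Ball et al., 2003; Martens et al., 2010). *The polytope $Q$ is described by (1), (2), and the inequalities $y(S)\le y(N(S))$ for all sets $S$ of heads of $\Gamma$. Through these inequalities, the splits of the components of $\Gamma$ correspond one-to-one to the nontrivial facets of $Q$.*

**Proof.** See Appendix A.1.

### 4.2. Strength of the staircase and island constraints

**Theorem 1.** *Suppose that there are no maximum lags.*

*(a) The polytope $Q$ is described by (1), (2) and the staircase inequalities (4).*

*(b) The staircase inequality of every interior conjugate pair defines a nontrivial facet. Distinct interior pairs give distinct facets.*

*(c) If $l_{uv}=l_u$, the island constraint (3) defines a facet whenever $t,t+1\in T_v$ for all $v\in W$ and $t-l_u,\,t+1-l_u\in T_u$ for all $u\in U$.*

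**Proof.** See Appendix A.2.

**Remark 1.** The codimension $\zeta$ in Theorem 3 of BGL can be arbitrarily large. In the corridor it is $\lceil r/3\rceil$. Under the hypotheses of part (c), the codimension in $Q$ is one. This sharpens their statement if it is read as a lower bound on the dimension, and corrects it in this setting if it is read as an exact value.

### 4.3. The number of facets under minimum lags

**Theorem 2.** *Fix a network with arbitrary minimum lags and no maximum lags. For horizon $T$, the polytope $Q$ has $\Theta(T^\nu)$ facets.*

**Corollary 1.** *Suppose that $l_{uv}=l_u$ and that there are no maximum lags. If every island is complete bipartite, then (1)–(3) describe $Q$ for all windows. Otherwise, every linear description of $Q$ in the variables $w$ needs $\Omega(T^2)$ inequalities for horizon $T$.*

**Proof.** See Appendix A.3 for both statements.

BGL use $O(T)$ routing constraints for a fixed network. In the second case of the corollary, these constraints therefore cannot describe $Q$ for large $T$.

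### 4.4. The number of facets under maximum lags

**Theorem 3.** *Fix a network with $l_{uv}=l_u$ and $m_{uv}=l_u+d_u$, where $2\le d_u<\infty$ for all $u\ne z$. For horizon $T$, the number of facets of $Q$ is*

$$\begin{cases}2^{\Theta(T)},&\text{if some island contains an obstruction},\\ \Theta\big(T^{\max\{1,\,2\nu-2\}}\big),&\text{otherwise.}\end{cases}$$

**Proof.** See Appendices A.4–A.6.

**Remark 2.** Separation remains polynomial in $|V|$ and $T$ in all these cases. Maximizing $y(S)-y(N(S))$ for $y\ge0$ is a minimum cut problem (cf. Martens et al., 2010).

### 4.5. Strength under capacity and fairness constraints

Consider now several requests linked by capacity constraints and by the reversal constraints of BGL. For a designated pair of requests $i,i'$ at a resource $v$, the latter use a binary variable $\rho$ specific to that pair and resource. At the common feasible times they read

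$$w^{i'}_{v,t}\le w^i_{v,t}+\rho,\qquad w^i_{v,t}\le w^{i'}_{v,t}+1-\rho. \tag{5}$$

Let $P$ be the convex hull of the feasible binary points, and let $Q_i$ be the polytope of request $i$.

**Theorem 4.** *Suppose that every request may be rejected and that every schedule of every request, taken alone, respects the capacities. Then the inequalities of Proposition 1 that define distinct nontrivial facets of $Q_i$ define distinct facets of $P$.*

**Proof.** See Appendix A.7.

Under these assumptions, Theorem 1(b)–(c) and the lower bounds in Theorems 2 and 3 hold for $P$ as well.

## 5. Conclusions

For a request that chooses a path of resources, the islands determine the order of growth of the number of facets. With minimum lags alone, the growth is polynomial of degree $\nu$. With resource-dependent durations and finite slacks of at least two, it is polynomial of degree $\max\{1,2\nu-2\}$ or exponential. We have not classified slacks below two, arc-dependent maximum lags, or requests that combine alternatives with parallel activities.

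## Appendix A. Proofs

### A.1. Proof of Proposition 1

View the edges of $\Gamma$ as the arcs of an acyclic digraph on the pairs $(v,t)$, and let $M$ be the number of these pairs. Let $F$ be a set of edges that covers every vertex of $\Gamma$. Write $c(F)$ for the number of components of the spanning subgraph of $\Gamma$ with edge set $F$. Let $C_F$ be the cone generated by the $y$-vectors of the schedules that use only $F$.

*Description.* By flow decomposition, $y\in C_F$ exactly when there is $f\in\mathbb R_+^F$ whose sum at each tail and at each head equals the corresponding entry of $y$. Take $F$ to be all edges, and call the cone $C$. By the supply–demand theorem (Gale, 1957), such an $f$ exists for $y\ge0$ exactly when $y(S)\le y(N(S))$ for all head sets $S$ and the head and tail totals agree in each island. Intersecting $C$ with $w_{o,\infty}\le1$ gives $Q$.

*Dimension.* We claim that

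$$\dim C_F=M-c(F). \tag{6}$$

Every edge of $F$ extends forwards and backwards to a schedule in $F$, so there is a strictly positive flow. The span of $C_F$ is therefore obtained by dropping the condition $f\ge0$. A real solution $f$ exists exactly when the head and tail totals agree on each of the $c(F)$ components.

These equations are independent. In a vanishing linear combination, a component that contains a tail $(o,t)$ has multiplier zero. For $v\neq o,z$, the components of the head $(v,t)$ and of the tail $(v,t)$ have equal multipliers. Every head shares its component with a preceding tail, so induction in topological order makes all multipliers zero. This proves (6).

*Facets.* A nontrivial facet of $Q$ corresponds to a facet of $C$ defined by $y(S)\le y(N(S))$. We may take $S$ within one component, because the inequality is the sum of its parts over the components. Let $X=S\cup N(S)$, and let $Y$ be the rest of that component.

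For a schedule, $y(N(S))-y(S)$ is the number of its edges between $X$ and $Y$. The facet is thus generated by the schedules that use only the set $F$ of remaining edges. Since the facet is nontrivial, these schedules use every pair $(v,t)$. Hence $F$ covers $\Gamma$. By (6), deleting the edges between $X$ and $Y$ adds exactly one component, so $(X,Y)$ is a split.

Conversely, for a split, the remaining edges $F$ cover $\Gamma$ and form one additional component. By (6), $C_F$ is a facet of $C$. Its schedules use all pairs $(v,t)$, so it is nontrivial. They also use exactly the edges in $F$. The facet therefore determines the deleted edges and hence the split, since $X$ is the side that contains their tails. ∎

### A.2. Proof of Theorem 1

(a) For a conjugate pair, every neighbor $(u,s)$ of a head $(v,t)$ with $t\le\tau_v$ has $s\le\sigma_u$. So (4) is valid by Proposition 1.

Conversely, let $S$ be a set of heads of $\Gamma(H)$. Let $\tau^0_v$ be the last time at which $v$ occurs in $S$, or a sufficiently negative integer if it does not occur. Put

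$$\sigma_u=\max_v(\tau^0_v-l_{uv}),\qquad\tau_v=\min_u(\sigma_u+l_{uv}),$$

where the extrema run over arcs. Then $\tau\ge\tau^0$, and so $\sigma_u\le\max_v(\tau_v-l_{uv})\le\sigma_u$. Thus the pair is conjugate. Also, $N(S)$ consists exactly of the tails $(u,s)$ with $s\le\sigma_u$. Hence (1) and (4) give

$$y(S)\le\sum_v w_{v,\tau_v}\le\sum_u w_{u,\sigma_u}=y(N(S)).$$

Proposition 1 now gives (a).

(b) Let $X$ consist of the heads $(v,t)$ with $t\le\tau_v$ and the tails $(u,s)$ with $s\le\sigma_u$. Let $Y$ be the rest of $\Gamma(H)$. As in (a), no head of $X$ is adjacent to a tail of $Y$.

Since the pair is interior, the vertices $(u,a_u)$ and $(v,\tau_v)$ span a copy of $H$ in $X$. Every head in $X$ has a neighbor, and so is adjacent to some $(u,a_u)$. Every tail $(u,s)$ in $X$ is adjacent to $(v,\tau_v)$ for a head $v$ that attains the maximum defining $\sigma_u$. Thus $X$ is connected.

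Similarly, the vertices $(u,\sigma_u+1)$ and $(v,b_v)$ span a copy of $H$ in $Y$. Every tail in $Y$ is adjacent to some $(v,b_v)$. Every head $(v,t)$ in $Y$ is adjacent to $(u,\sigma_u+1)$ for a tail $u$ that attains the minimum defining $\tau_v$. Thus $Y$ is connected.

The edges from $(u,a_u)$ to $(v,b_v)$ join the two parts. So $\Gamma(H)$ is connected and $(X,Y)$ is a split. Distinct interior pairs give distinct splits, and Proposition 1 applies.

(c) The vectors $\tau_v=t$ and $\sigma_u=t-l_u$ are conjugate. The hypotheses make them interior. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Fix an island $H$. Let $k=\nu(H)$, and let $\Lambda$ be the largest minimum lag. We show that $\Gamma(H)$ has $\Theta(T^k)$ splits.

*Lower bound.* Take $u_1v_1,\dots,u_kv_k$ as in Definition 2.3. Choose integers

$$T/3\le s_1<\dots<s_k<s_{k+1}=\lfloor2T/3\rfloor$$

with consecutive differences greater than $\Lambda$. There are $\Omega(T^k)$ choices. Set $\sigma^0_{u_i}=s_i$, and set $\sigma^0_u=s_{k+1}$ for all other tails. Define

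$$\tau_v=\min_u(\sigma^0_u+l_{uv}),\qquad \sigma_u=\max_v(\tau_v-l_{uv}).$$

Then $\sigma\le\sigma^0$, and so $\tau_v\le\min_u(\sigma_u+l_{uv})\le\tau_v$. The pair is conjugate. Its entries lie between $T/3-\Lambda$ and $2T/3+\Lambda$, so it is interior for large $T$.

No $u_i$ with $i<j$ is adjacent to $v_j$, which gives $\tau_{v_j}=s_j+l_{u_jv_j}$. Distinct choices therefore give distinct pairs. By the proof of Theorem 1(b), $\Gamma(H)$ is connected and has $\Omega(T^k)$ splits.

*Upper bound.* Let $(X,Y)$ be a split. If the head $(v,t)$ is in $X$, every earlier copy of $v$ has all its neighbors in $X$, and so belongs to $X$. The times of the copies of $v$ in $X$ thus form a set $[a_v,\tau_v]$ with $a_v-1\le\tau_v\le b_v$. The vector $\tau$ determines the split.

Call $v$ *active* if $a_v\le\tau_v<b_v$. Scanning the thresholds in increasing order, choose active heads $v_1,\dots,v_h$ such that $\tau_{v_{i+1}}>\tau_{v_i}+\Lambda$ and every active threshold lies in some $[\tau_{v_i},\tau_{v_i}+\Lambda]$.

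The head $(v_i,\tau_{v_i}+1)$ lies in $Y$. It has a neighbor $(u_i,s_i)\in Y$, and $s_i\le\tau_{v_i}+1$. For $j>i$ we have $\tau_{v_j}\ge s_i+\Lambda$. If $u_iv_j$ were an arc, this tail of $Y$ would be adjacent to the head $(v_j,\tau_{v_j})$ of $X$, which is impossible. So the edges $u_iv_i$ satisfy Definition 2.3, and $h\le k$.

There are $O(T^k)$ choices for the selected thresholds, and then $O(1)$ choices for $\tau$. Summing over the islands and adding the trivial facets proves Theorem 2. ∎

For Corollary 1, consider a complete bipartite island with $l_{uv}=l_u$. In a conjugate pair, $\tau_v=\min_{u\in U}(\sigma_u+l_u)$ does not depend on $v$. Every staircase inequality is then an island constraint, and Theorem 1(a) applies. If some island is not complete bipartite, then $\nu\ge2$ and Theorem 2 applies. ∎

### A.4. Proof of Theorem 3: reductions

Write $\beta(B)$ for the number of splits of a connected bipartite graph $B$.

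**Lemma 1.** *If $B'$ is a connected induced subgraph of a connected bipartite graph $B$, then $\beta(B')\le\beta(B)$.*

**Proof.** Start with a split of $B'$. Add the missing vertices one at a time, each adjacent to a vertex already present. Put a new head in $Y$ if it has a neighbor in $Y$, and in $X$ otherwise. Put a new tail in $X$ if it has a neighbor in $X$, and in $Y$ otherwise. Each step gives a split, and the final split restricts to the initial one. ∎

Fix an island $H$, and let $\delta=1+\max_u d_u$. Identify the tail $(u,s)$ with $(u,I)$, where $I=[s+l_u,s+l_u+d_u]$ is its *span*. It is adjacent to the head $(v,t)$ exactly when $uv\in A$ and $t\in I$.

The graph $\Gamma(H)$ is connected for large $T$. Indeed, fix an arc $uv$. The copies of $u$ whose spans meet $T_v$ are consecutive in time. Any two consecutive ones have a common neighbor, because three pairwise intersecting intervals have a common point. So the edges over $uv$ form a connected graph, which contains the copies of $u$ and $v$ at time $\lfloor T/2\rfloor$. These graphs cover $\Gamma(H)$, and $H$ is connected.

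For $n\ge\delta$, define $\Gamma_n$ with the same adjacency rule on:

- all heads $(v,t)$ with $t\in[1,n]$;
- all tails $(u,I)$, where $I\subseteq[1,n]$ is an interval with $d_u+1$ elements.

This graph is also connected. For some constant $C$, after translating time, $\Gamma_{T-C}$ is an induced subgraph of $\Gamma(H)$, and $\Gamma(H)$ is an induced subgraph of $\Gamma_{T+C}$. By Lemma 1 and Proposition 1, it suffices to estimate $\beta(\Gamma_n)$ for each island. For lower bounds, we may also replace $H$ by a connected induced subgraph.

We use two facts about a split of $\Gamma_n$:

- A head is in $Y$ exactly when it has a neighbor in $Y$. In particular, twin heads at the same time lie on the same side.
- The times of the heads in $Y$ form the union of the spans of the tails in $Y$. This union is an interval, because $Y$ is connected.

Let $H^\circ$ be obtained from $H$ by keeping one vertex from each class of twins. It is connected and has no twins.

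**Lemma 2.** *Suppose that $H$ has no obstruction of Type I. Then $H^\circ$ is a tree with a root $c$ such that:*

*(i) every vertex is within distance two of $c$;*

*(ii) each neighbor of $c$ has at most one child, and at most one neighbor has none;*

*(iii) $c$ has degree $\nu(H)$;*

*(iv) either $c$ is a head, or at least two neighbors of $c$ have a child.*

**Proof.** Suppose that $H^\circ$ has a four-cycle with tails $u,u'$ and heads $v,v'$. There are no twins. So, after renaming, some head $p$ is adjacent to $u$ but not to $u'$, and some tail $q$ is adjacent to $v$ but not to $v'$. Then $p\,u\,v'\,u'\,v\,q$ is an obstruction of Type I.

Hence there is no four-cycle, and any path on six vertices would be an obstruction. It follows that $H^\circ$ is a tree of diameter at most four.

If the diameter is at most three, some head satisfies (i), and we take it as $c$. Otherwise we take the middle vertex of a longest path. This gives (i) and (iv). The absence of twins gives (ii).

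Let $k$ be the degree of $c$. A sequence as in Definition 2.3 contains no two twins. The side opposite to $c$ has $k$ twin classes, so $\nu(H)\le k$. For the reverse inequality, take the edges from the neighbors of $c$ to their children. If there is a childless neighbor, add its edge to $c$. Place this edge last if $c$ is a tail and first if $c$ is a head. The resulting sequence has length $k$ and satisfies Definition 2.3. ∎

### A.5. Proof of Theorem 3: islands with an obstruction

The graph $\Gamma_n$ has $O(n)$ vertices, so $\beta(\Gamma_n)\le2^{O(n)}$. For the lower bound, restrict $H$ to the vertices of the obstruction. We specify a set $S$ of heads through its sets of times $S_v$. We put $X=S\cup N(S)$ and let $Y$ be the complement. In each construction both parts contain an edge, and it remains to check that they are connected.

For Type I, reverse the path if necessary and write it as $u_1v_1u_2v_2u_3v_3$, with tails $u_i$. The pairs $u_1v_2$ and $u_2v_3$ are not edges.

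*Type I, when $u_1v_3$ is not an edge.* Divide $[1,n]$ into $\lfloor n/\delta\rfloor$ intervals, called blocks, of at least $\delta$ times each. Let $S_{v_1}=\emptyset$ and $S_{v_3}=[1,n]$. Let $S_{v_2}$ be any union of blocks.

All copies of $u_3$ and $v_3$ lie in $X$ and form a connected graph. The copies of $v_2$ in $X$ attach to it, and the copies of $u_2$ in $X$ attach to those.

All copies of $u_1$ and $v_1$ lie in $Y$ and form a connected graph. The copies of $u_2$ in $Y$ attach to it. A copy of $v_2$ in $Y$ lies in an unselected block, so it is adjacent to a copy of $u_2$ whose span is inside that block. This tail is in $Y$. We obtain $2^{\lfloor n/\delta\rfloor}$ splits.

*Type I, when $u_1v_3$ is an edge.* Choose any set of *separators* among the multiples of $\delta+1$ in $[1,n-\delta]$. Removing them divides $[1,n]$ into runs of at least $\delta$ times. Assign the runs alternately to $S_{v_2}$ and $S_{v_3}$, and let $S_{v_1}=\emptyset$.

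Consecutive times in $S_{v_2}\cup S_{v_3}$ differ by at most $2\le d_{u_3}$. The corresponding heads have a copy of $u_3$ as a common neighbor, so $X$ is connected. Every copy of $u_3$ lies in $X$.

For a run $R$, let $R^+$ be $R$ together with its adjacent separators. If $R\subseteq S_{v_2}$, the tails $(u_1,I)$ with $I\subseteq R^+$, together with the copies of $v_1$ and $v_3$ at times in $R^+$, form a connected piece of $Y$. If $R\subseteq S_{v_3}$, the same holds with $u_2$, $v_1$ and $v_2$.

These pieces cover $Y$. Consecutive pieces share the copy of $v_1$ at their separator, so $Y$ is connected. There are $2^{\Omega(n)}$ choices of separators, and they give distinct splits.

*Type II.* Let $S_q=\emptyset$. Obtain $S_v$ from $[1,n]$ by deleting *gaps*, which are intervals of exactly $d_u+1$ times. We require that the gaps avoid $1$ and $n$ and be separated by at least one time. There are $2^{\Omega(n)}$ choices.

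Consecutive elements of $S_v$ differ by at most $d_u+2\le d_{u'}$. So $X$ is connected through the copies of $u'$, all of which lie in $X$.

The set $Y$ consists of all copies of $p$ and $q$, the tails $(u,I)$ for which $I$ is a gap, and the copies of $v$ in the gaps. The first group is connected, the second attaches to the first, and the third attaches to the second.

In every case, $\beta(\Gamma_n)=2^{\Theta(n)}$.

### A.6. Proof of Theorem 3: islands without an obstruction

Take $c$ from Lemma 2, and let $k=\nu(H)$. Call $c$ and its twins *central*. The opposite side of $H$ consists of $k$ twin classes. Every remaining vertex is *private* to one class, meaning that its neighborhood is exactly that class. At most one class has no private vertex, and if there is such a class we number it $1$. We use the same terms for the copies in $\Gamma_n$.

For the lower bounds with $k\ge2$ we use nested intervals

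$$[\delta+1,n-\delta]\supseteq L_1\supseteq\dots\supseteq L_{k-1},\qquad |L_{k-1}|\ge\delta. \tag{7}$$

There are $\Omega(n^{2k-2})$ such sequences.

#### Case 1: the central vertices are tails

Here at least two head classes have private tails, so $k\ge2$.

Let $u$ be a central tail of least slack. Every tail $u'$ has $d_{u'}\le d_u+1$. Otherwise, choose a neighbor $v$ of $u'$, a tail $p$ private to a class that does not contain $v$, and a neighbor $q$ of $p$. The path $u'vuqp$ would be an obstruction of Type II.

*Upper bound.* Fix a split, and let $S_j$ be the set of times at which the heads of class $j$ lie in $X$. If a central tail with span $I$ lies in $Y$, then so do all heads at times in $I$. By the bound on the slacks, no tail has neighbors on both sides of $I$. Since $X$ is connected, we obtain:

> (A) The heads of $X$ all lie on one side of the span of any central tail in $Y$.

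If $Y$ has no central tail, its heads belong to one class and their times form an interval. There are $O(n^2)$ such splits.

Suppose that $Y$ has a central tail. We claim that each $S_j$ is an interval, possibly empty. Otherwise, there are $t_1<t<t_2$ with $t_1,t_2\in S_j$ and $t\notin S_j$. Follow a path in $Y$ from a head of class $j$ at time $t$ up to its first central tail. All heads on this path are in class $j$, and all spans on it avoid $t_1$ and $t_2$. The last span therefore lies strictly between $t_1$ and $t_2$, contrary to (A).

The splits in which some $S_j$ is empty number $O(n^{2k-2})$.

If no $S_j$ is empty, label a head of class $j$ in $Y$ *early* or *late* according to whether it precedes or follows $S_j$. All neighbors of a private tail in $Y$ have the same label, because its span avoids the interval $S_j$. By (A), the same holds for a central tail in $Y$. As $Y$ is connected, all its heads have the same label. So every $S_j$ contains $n$, or every $S_j$ contains $1$. There are $O(n^k)$ such splits.

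Since $k\ge2$, the total is $O(n^{2k-2})$.

*Lower bound.* Work with $H^\circ$. Given (7), set $S_j=L_j$ for $j<k$ and $S_k=\emptyset$. Let $X=S\cup N(S)$, and let $Y$ be the complement. The intervals $L_j$ have a common point, so $X$ is connected through central tails.

The copies of head $k$ and of its private tail form a connected subgraph of $Y$. Every central tail in $Y$ attaches to it. Every head at a time outside $L_1$ is adjacent to such a tail, since both parts of $[1,n]\setminus L_1$ have at least $\delta$ elements. For $2\le j<k$, each head of class $j$ outside $L_j$ is joined through private tails in $Y$ to the head of that class at time $1$ or $n$. Finally, every tail in $Y$ has its neighbors in $Y$.

Hence $Y$ is connected, and (7) gives $\Omega(n^{2k-2})$ distinct splits.

#### Case 2: the central vertices are heads

Let $U_1,\dots,U_k$ be the tail classes. If $U_j$ has a private head $v$, then $k\ge2$, since otherwise $v$ would be central. The slacks within such a class differ by at most one. Otherwise two of its tails, together with $v$, a central head and a tail of another class, would form an obstruction of Type II.

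*Upper bound.* Fix a split. Let $J_0$ be the set of times of the central heads in $Y$. It is the union of the spans of the tails in $Y$, and so is a nonempty interval. If $U_j$ has private heads, let $J_j\subseteq J_0$ be the set of times of those in $Y$. It is the union of the spans of the tails of $U_j$ in $Y$. We claim:

> (B) If $U_j$ has private heads and $t\in J_j$, then no path in $X$ whose tails all belong to $U_j$ joins a head before time $t$ to a head after time $t$.

Indeed, $t$ lies in the span $I$ of a tail of $U_j$ in $Y$. All heads adjacent to $U_j$ with times in $I$ belong to $Y$. The path would need a tail of $U_j$ with neighbors on both sides of $I$. This is impossible when the slacks differ by at most one.

If $X$ has no central head, its heads are private to one class. By (B), their times form an interval. There are $O(n^2)$ such splits, and they occur only when $k\ge2$.

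Suppose that $X$ has a central head. A shortest path in $X$ from a private head of $U_j$ to the set of central heads uses only tails of $U_j$, and it ends at a time outside $J_0$. By (B), it cannot start at a time between two elements of $J_j$. Hence each $J_j$ is an interval, possibly empty.

The split is now determined by $k$ intervals. If every class has private heads, these are $J_1,\dots,J_k$, whose union is $J_0$. Otherwise they are $J_0,J_2,\dots,J_k$. The splits in which one of them is empty number $O(n^{2k-2})$. If none is empty, there are three possibilities.

- **$1\in J_0$.** All central heads of $X$ come after $J_0$. Applying (B) to the shortest paths above shows that no private head at time $1$ lies in $X$. So all $k$ intervals contain $1$, which leaves $O(n^k)$ splits.

- **$n\in J_0$.** The symmetric argument leaves $O(n^k)$ splits.

- **$1,n\notin J_0$.** Take a path in $X$ between central heads at times $1$ and $n$. Two successive central heads on it lie on opposite sides of $J_0$, and the tails between them belong to one class. By (B), this class has no private heads. So a single tail joins the two central heads, and $|J_0|\le\delta$. All other intervals lie in $J_0$, which leaves $O(n)$ splits.

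The total is $O(n^{\max\{1,2k-2\}})$.

*Lower bound.* Work with $H^\circ$. If $k=1$, it is a single edge $uv$. Each choice $S_v=[1,t]$ with $1\le t\le n-\delta$ then gives a split.

Let $k\ge2$, and write $U_j=\{u_j\}$. Given (7), let $Y$ consist of the tails $(u_j,I)$ with $j<k$ and $I\subseteq L_j$, together with all their neighbors. For each $j$ these vertices form a connected graph. All these graphs contain the central heads at times in $L_{k-1}$, so $Y$ is connected. Let $X$ be the complement. By construction, no head of $X$ is adjacent to a tail of $Y$.

The copies of $u_k$ and of its private head form a connected subgraph of $X$. The central heads outside $L_1$ attach to it. For $j<k$, each private head of $u_j$ outside $L_j$ is joined to the central head at time $1$ or $n$, through private heads outside $L_j$ and tails whose spans are not contained in $L_j$. Finally, each tail $(u_j,I)\in X$ with $j<k$ has a time of $I$ outside $L_j$. It therefore has a neighbor in $X$: a central head if $j=1$, and a private head if $j\ge2$.

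Hence $X$ is connected, and (7) gives $\Omega(n^{2k-2})$ distinct splits.

In both cases, $\beta(\Gamma_n)=\Theta(n^{\max\{1,2\nu(H)-2\}})$. Combining this with Appendix A.5, summing over the islands and adding the $O(T)$ trivial facets proves Theorem 3. ∎

### A.7. Proof of Theorem 4

If both requests in (5) are rejected, both values of $\rho$ are feasible. If one is rejected, at least one value is feasible. Thus $P$ contains:

- the point with all requests rejected, for every binary vector of reversal variables;
- each schedule of each single request, with all other requests rejected, for some vector of reversal variables.

Let $R$ be the space of the reversal variables. These points show that $0\in P$ and that

$$\operatorname{span}P=R\times\prod_j\operatorname{span}Q_j.$$

Let $\Phi$ be a nontrivial facet of $Q_i$. Its inequality is homogeneous and involves only request $i$. It is therefore tight at all the listed points except the schedules of $i$ outside $\Phi$. The face of $P$ that it defines contains $0$ and has span

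$$R\times\operatorname{span}\Phi\times\prod_{j\ne i}\operatorname{span}Q_j.$$

This subspace has codimension one in $\operatorname{span}P$, and it determines $\Phi$. ∎
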